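# A short proof of the FALP channel recovery guarantee using level sets

Claude

*Autonomous unpublished manuscript*

**Abstract—** Millimeter wave (mmWave) channels can be estimated from few measurements because they are nearly sparse in the Fourier domain. The FALP framework of Myers, Mezghani and Heath provides such a guarantee for low-resolution phased arrays. Its proof, however, imports the restricted isometry property (RIP) of partial Fourier matrices, which contains almost all of the difficulty. In this paper, we prove the guarantee from classical scalar inequalities in about a page. The proof applies a union bound to a family of level sets, averages the resulting inequality, and integrates over the level. It requires no chaining, symmetrization or RIP. The guarantee holds for all channels simultaneously, has explicit constants, and needs one logarithmic factor fewer than the original statement.

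## I. Introduction

A phased array observes its channel through one scalar projection per training slot, so training a large array is expensive. FALP [1] reduces this cost by applying randomly chosen circulant shifts of a single base matrix. The measurements are then samples of the two-dimensional discrete Fourier transform (2D-DFT) of a nearly sparse matrix. The main result, [1, Theorem 1], bounds the error of $\ell_1$ reconstruction for an $N\times N$ array and a sparsity level $k$. The bound holds with probability at least $1-\gamma$ when the number of measurements satisfies

$$
M\ge Ck\max\{2\log^3(2k)\log N,\ \log(1/\gamma)\}. \tag{1}
$$

The proof in [1] quotes two theorems from the survey [2]. One states that random partial Fourier matrices have the RIP, and the other that the RIP implies stable recovery. The first has a long history. After the work of Candès and Tao [3], it was proved by symmetrization and chaining in [4], [5], and that approach was streamlined in [6]. Following Bourgain [7], Haviv and Regev [8] gave an elementary multiscale proof with $\mathcal O(k\log^2k\log N)$ measurements. Their argument is the simplest earlier one that we know. The same count, with an exponentially small failure probability, was obtained in [9] by generic chaining. Recently, Burstein, Iosevich and Krause [10] removed another logarithm, at polynomially small failure probability, using entropic descent and a count of its correction records.

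The arguments in [8] and [10] construct an approximation of the squared signal from disjoint amplitude bands. Each band depends on all the higher bands, and most of the work goes into building, counting and verifying these approximations. We show that no such construction is needed for the guarantee in [1]. Our contributions are the following.

- We give a three-step proof of a sampling inequality for the partial 2D-DFT (Theorem 1). The guarantee of [1] follows by applying it once to the reconstruction error (Theorem 2). The complete proof is in Sections VI-A and VI-B.
- We show that the same three steps give the two-sided RIP with the measurement count of [8, Section 3] (Theorem 3).
- We treat both the bounded noise required by the proof in [1] and the Gaussian noise in its system model. In the Gaussian case one constant depends on $\gamma$, and we show that some such dependence is unavoidable (Theorem 4).

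The ingredients of our proof are known. Approximation by random averages is Maurey's method [11], and matching its accuracy to the amplitude is central to [7], [8]. Our first two steps adapt the proof of the margin bound for voting classifiers by Schapire, Freund, Bartlett and Lee [12]. Integrating a comparison of level sets is a familiar device, used for example by Koltchinskii and Mendelson [13]. To our knowledge, these ideas have not previously been combined to replace the multiscale construction in Fourier compressed sensing.

Section II recalls the model. Section III states the main results and compares their proof with earlier ones. Section IV contains the two complements, Section V concludes, and Section VI gives the proofs.

**Notation:** Bold capitals are matrices and bold lowercase letters are vectors. The entrywise $\ell_1$ norm and the Frobenius norm are $\|\cdot\|_1$ and $\|\cdot\|_F$, and $\odot$ is the entrywise product. The matrix $\mathbf A_T$ agrees with $\mathbf A$ on $T$ and is zero elsewhere, while $(\mathbf A)_k$ keeps only $k$ entries of largest magnitude. We write $\mathcal I_N=\{0,\dots,N-1\}$ and $\mathsf j=\sqrt{-1}$. The indicator of a statement is $1\{\cdot\}$, and $\nu(f)$ is the mean of $f$ under a probability measure $\nu$. Logarithms are natural, and $N\ge2$.

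## II. System and channel model

### A. Measurement model

Let $\mathbf U_N$ be the unitary DFT matrix and $\mathbf X\in\mathbb C^{N\times N}$ the beamspace channel. The base matrix determines a spectral mask $\mathbf Z$, whose largest and smallest entries in magnitude are $Z_{\max}$ and $Z_{\min}$. We assume $Z_{\min}>0$, since the guarantee is otherwise empty. With $\mathbf S=\mathbf X\odot\mathbf Z$, the measurements in [1] are

$$
\mathbf y=\mathcal P_\Omega(\mathbf U_N\mathbf S\mathbf U_N)+\mathbf v .
$$

Here $\Omega$ is a uniformly random set of $M$ distinct points of $\mathcal I_N^2$, the operator $\mathcal P_\Omega$ returns the entries in $\Omega$, and $\mathbf v$ is noise. We also use the normalized operator

$$
\mathcal A(\mathbf W)=\frac N{\sqrt M}\,\mathcal P_\Omega(\mathbf U_N\mathbf W\mathbf U_N).
$$

### B. Reconstruction and noise

The estimate $\hat{\mathbf X}$ is defined by $\hat{\mathbf S}=\hat{\mathbf X}\odot\mathbf Z$, where $\hat{\mathbf S}$ is any solution of

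$$
\min\|\mathbf W\|_1\quad\text{subject to}\quad\|\mathbf y-\mathcal P_\Omega(\mathbf U_N\mathbf W\mathbf U_N)\|_2\le\sqrt M\sigma. \tag{2}
$$

The recovery theorem quoted in [1] assumes $\|\mathbf v\|_2\le\sqrt M\sigma$. The system model of [1], however, has independent $\mathcal N_{\mathrm c}(0,\sigma^2)$ noise entries, for which this holds only about half of the time. To cover both cases, we allow any $\mathbf v$ and define its excess

$$
\Delta=\max\{\|\mathbf v\|_2-\sqrt M\sigma,\ 0\}.
$$

## III. Channel recovery from level sets

### A. A sampling inequality

Recovery fails only if some matrix with a small $\ell_1$ norm has large energy that the samples do not see. The energy of a function is an integral of the sizes of its level sets. It is therefore enough to show that $\Omega$ sees a fair share of each level set, after lowering the level by a constant factor. This leads to the following result.

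**Theorem 1.** *Let $k\ge1$ be an integer, $\gamma\in(0,1)$ and $\delta=1/(1728k)$. Suppose that*

$$
M\ge\delta^{-1}\big[20\log^2(4/\delta)\log(2N)+\log(1/\gamma)\big]. \tag{3}
$$

*With probability at least $1-\gamma$, every $\mathbf W\in\mathbb C^{N\times N}$ satisfies*

$$
\|\mathbf W\|_F^2\le18\,\|\mathcal A(\mathbf W)\|_2^2+\frac{\|\mathbf W\|_1^2}{16k}. \tag{4}
$$

*Proof.* Given in Section VI-A.

### B. The reconstruction guarantee

**Theorem 2.** *On the event in Theorem 1, for every $\mathbf X$, $\mathbf Z$ and $\mathbf v$, and every solution of (2),*

$$
\|\mathbf X-\hat{\mathbf X}\|_F\le\frac{Z_{\max}\|\mathbf X-(\mathbf X)_k\|_1}{\sqrt k\,Z_{\min}}+\frac{N}{Z_{\min}}\Big(17\sigma+\frac\Delta{\sqrt k}\Big). \tag{5}
$$

*In particular, if (1) holds with $C=10^7$, then with probability at least $1-\gamma$,*

$$
\|\mathbf X-\hat{\mathbf X}\|_F\le C_1\frac{Z_{\max}\|\mathbf X-(\mathbf X)_k\|_1}{\sqrt k\,Z_{\min}}+C_2\frac{N\sigma}{Z_{\min}}, \tag{6}
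$$

*where $C_1=1$ and*

*(a) $C_2=17$ for all noise vectors with $\|\mathbf v\|_2\le\sqrt M\sigma$;*

*(b) $C_2=17+\sqrt{\log(2/\gamma)}$ for independent $\mathcal N_{\mathrm c}(0,\sigma^2)$ noise entries.*

*Proof.* Given in Section VI-B.

Inequality (6) is the conclusion of [1, Theorem 1]. Part (a) proves it with absolute constants under the noise condition used in its original proof. Part (b) proves it for Gaussian noise when $\gamma$ is a fixed constant, as in [1]. The constants have not been optimized.

### C. Comparison with earlier proofs

The closest argument is [8, Section 3]. It selects a Maurey approximant at every dyadic scale, each accurate outside a small part of both the grid and the sample. It then forms disjoint truncated bands from tuples of approximants, and counts those tuples. Next, it verifies that the bands reassemble the squared signal, treating good and bad coordinates separately. A further theorem converts the RIP into recovery. To reach (1), one must also pass to distinct samples and obtain the term $k\log(1/\gamma)$ without a factor for the number of scales.

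Our proof avoids these steps because the inequality that we prove for level sets is linear in the indicator of the set. It can therefore be *averaged* over a random approximant, and no approximant or exceptional set is ever selected. The averaged inequality mentions only the signal itself. Different levels thus need not be compatible, and an ordinary integral combines them. That integral has total weight at most one, so $\log(1/\gamma)$ is paid once. Finally, (4) holds for all matrices, so the reconstruction error need not be split into sparse blocks.

## IV. Restricted isometry and Gaussian noise

The two results in this section are not used in the proofs of Theorems 1 and 2.

### A. The two-sided estimate

The brevity of our proof does not rely on (4) being one-sided or having loose constants.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1/2]$ and $\gamma\in(0,1)$. Suppose that*

$$
M\ge(\epsilon\delta)^{-1}\big[20\epsilon^{-2}\log^2(4/\delta)\log(2N)+\log(2/\gamma)\big].
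$$

*With probability at least $1-\gamma$, every $\mathbf W$ satisfies*

$$
\frac{(1-\epsilon)^3}{(1+\epsilon)^2}\|\mathbf W\|_F^2-8\delta\|\mathbf W\|_1^2\le\|\mathcal A(\mathbf W)\|_2^2\le\frac{(1+\epsilon)^3}{(1-\epsilon)^2}\|\mathbf W\|_F^2+22\delta\|\mathbf W\|_1^2 .
$$

*Proof.* Given in Section VI-C.

A $k$-sparse matrix has $\|\mathbf W\|_1^2\le k\|\mathbf W\|_F^2$. The choice $\delta=\epsilon/k$ therefore gives the RIP of order $k$ with constant $\mathcal O(\epsilon)$.

### B. Dependence on the failure probability

For Gaussian noise, (6) cannot hold with all its constants independent of $\gamma$. The distinction between (a) and (b) in Theorem 2 is therefore necessary.

**Theorem 4.** *Let $\mathbf X=\mathbf 0$, $Z_{\min}=Z_{\max}=1$ and $k=\sigma=1$, and let the noise be Gaussian. For any $C,C_2\ge1$, there are $N$, $M$ and $\gamma$ satisfying (1) for which (6) fails with probability greater than $\gamma$.*

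*Proof.* Given in Section VI-D.

## V. Conclusions and future work

We have derived the recovery guarantee of FALP from a union bound, an expectation and an integral. The proof needs $\mathcal O(k\log^2(2k)\log N+k\log(1/\gamma))$ measurements. This improves on (1) and matches the order in [9], but does not reach the smaller count in [10]. One factor of $\log(2k)$ comes from the random approximation and the other from the integral. It would be useful to know whether either can be removed by an equally short argument.

## VI. Proof of theorems

### A. Proof of Theorem 1

We use two classical inequalities.

- *Hoeffding* [14]: the average of $r$ independent variables in $[-1,1]$ differs from its mean by more than $s$ with probability at most $2e^{-rs^2/2}$.
- *Maclaurin* [15, Theorem 52]: given a finite list of nonnegative numbers, the average of their products over all $M$-element index sets is at most the $M$th power of their mean.

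Let $\mu$ and $\mu_\Omega$ be the uniform probability measures on $\mathcal I_N^2$ and $\Omega$. For $t\in\mathcal I_N^2$, define the characters $\chi_{a,b}(t)=e^{-\mathsf j2\pi(at_1+bt_2)/N}$. The function $f_{\mathbf W}=\sum_{a,b}\mathbf W(a,b)\chi_{a,b}$ lists the entries of $N\mathbf U_N\mathbf W\mathbf U_N$, so

$$
\mu(|f_{\mathbf W}|^2)=\|\mathbf W\|_F^2,\qquad\mu_\Omega(|f_{\mathbf W}|^2)=\|\mathcal A(\mathbf W)\|_2^2. \tag{7}
$$

Call the $4N^2$ functions $\pm\chi_{a,b}$ and $\pm\mathsf j\chi_{a,b}$ *atoms*. Call a set *$r$-simple* if it equals $\{t:|g(t)|>\tau\}$ for some real $\tau$ and some average $g$ of $r$ atoms, with repetitions allowed.

**Step 1: Union bound.** Fix $E\subseteq\mathcal I_N^2$ and $\theta\in\mathbb R$. Maclaurin's inequality for the numbers $e^{\theta1\{t\in E\}}$ gives

$$
\mathbb E\,e^{\theta M\mu_\Omega(E)}\le\big(1+(e^\theta-1)\mu(E)\big)^M\le e^{(e^\theta-1)M\mu(E)}. \tag{8}
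$$

For $\theta=-1$, the right side is at most $e^{-M\mu(E)/2}$. By Markov's inequality, $\mu(E)\le2\mu_\Omega(E)+2u/M$ except with probability $e^{-u}$.

The level sets of each $g$ are nested, so there are at most $N^2(4N^2)^r\le2^{-r}(2N)^{4r}$ nonempty $r$-simple sets. For these sets, take $u=4r\log(2N)+\log(1/\gamma)$. The failure probabilities sum to at most $\sum_{r\ge1}2^{-r}\gamma=\gamma$. Hence, with probability at least $1-\gamma$,

$$
\mu(E)\le2\mu_\Omega(E)+\frac2M\big[4r\log(2N)+\log(1/\gamma)\big] \tag{9}
$$

for all $r\ge1$ and all $r$-simple $E$. Fix an $\Omega$ with this property.

**Step 2: Averaging.** As (4) is homogeneous, we may scale a nonzero $\mathbf W$ so that $\|\operatorname{Re}\mathbf W\|_1+\|\operatorname{Im}\mathbf W\|_1=1$. Then $2\|\mathbf W\|_1^2\ge1$, and $f=f_{\mathbf W}$ is a convex combination of atoms. Thus $|f|\le1$, and $f$ is the mean of a random atom.

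For $0<\lambda\le1$, let $g$ be the average of

$$
r=\lceil4\lambda^{-2}\log(4/\delta)\rceil\le5\lambda^{-2}\log(4/\delta)
$$

independent copies of that atom. Hoeffding's inequality for the real and imaginary parts shows that, at each $t$,

$$
\Pr\big(|g(t)-f(t)|>\lambda\big)\le4e^{-r\lambda^2/4}\le\delta .
$$

The random $r$-simple set $E=\{|g|>2\lambda\}$ therefore satisfies

$$
1\{|f(t)|>3\lambda\}-\delta\le\Pr(t\in E)\le1\{|f(t)|>\lambda\}+\delta .
$$

Taking the expectation of (9) over $g$ yields

$$
\mu(|f|>3\lambda)\le2\mu_\Omega(|f|>\lambda)+3\delta+\frac2M\Big[\frac{20\log(4/\delta)\log(2N)}{\lambda^2}+\log\frac1\gamma\Big]. \tag{10}
$$

**Step 3: Integration.** Integrate (10) against $2\lambda\,d\lambda$ on $[\sqrt\delta,1]$. This measure has mass at most one, and it integrates $\lambda^{-2}$ to $\log(1/\delta)$. For $a\in[0,1]$, it integrates $1\{a>\lambda\}$ to a value between $a^2-\delta$ and $a^2$. By (3), the last term of (10) contributes at most $2\delta$. Hence

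$$
\tfrac19\mu(|f|^2)-\delta\le2\mu_\Omega(|f|^2)+5\delta .
$$

By (7), this says that $\|\mathbf W\|_F^2\le18\|\mathcal A(\mathbf W)\|_2^2+54\delta$. Since $54\delta\le108\delta\|\mathbf W\|_1^2=\|\mathbf W\|_1^2/(16k)$, we obtain (4). ∎

### B. Proof of Theorem 2

We use the standard cone argument [16], [17], and absorb the excess noise into the signal as in [18].

Write $\mathbf v=\mathbf v'+\mathbf e$ with $\|\mathbf v'\|_2\le\sqrt M\sigma$ and $\|\mathbf e\|_2=\Delta$. Let $\mathbf V$ be the matrix whose 2D-DFT equals $\mathbf e$ on $\Omega$ and zero elsewhere. Then $\mathbf S+\mathbf V$ is feasible in (2), and $\|\mathbf V\|_1\le N\|\mathbf V\|_F=N\Delta$.

Put $\mathbf D=\hat{\mathbf S}-\mathbf S$, and let $T$ index the $k$ entries kept in $(\mathbf X)_k$. Minimality of $\hat{\mathbf S}$ and the triangle inequality give

$$
\|\mathbf S\|_1+N\Delta\ge\|\hat{\mathbf S}\|_1\ge\|\mathbf S_T\|_1-\|\mathbf D_T\|_1+\|\mathbf D_{T^c}\|_1-\|\mathbf S_{T^c}\|_1 .
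$$

As $\|\mathbf D_T\|_1\le\sqrt k\|\mathbf D\|_F$, it follows that

$$
\|\mathbf D\|_1\le2\sqrt k\|\mathbf D\|_F+2\|\mathbf S_{T^c}\|_1+N\Delta .
$$

Feasibility of $\hat{\mathbf S}$ gives $\|\mathcal A(\mathbf D)\|_2\le2N\sigma+N\Delta/\sqrt M$. By (4),

$$
\begin{aligned}
\|\mathbf D\|_F&\le\sqrt{18}\,\|\mathcal A(\mathbf D)\|_2+\frac{\|\mathbf D\|_1}{4\sqrt k}\\
&\le\sqrt{18}\Big(2N\sigma+\frac{N\Delta}{\sqrt M}\Big)+\frac{\|\mathbf D\|_F}2+\frac{2\|\mathbf S_{T^c}\|_1+N\Delta}{4\sqrt k}.
\end{aligned}
$$

Since $M\ge288k$ and $4\sqrt{18}<17$, rearranging gives

$$
\|\mathbf D\|_F\le17N\sigma+\frac{\|\mathbf S_{T^c}\|_1+N\Delta}{\sqrt k}.
$$

Entrywise comparison shows that $\|\mathbf D\|_F\ge Z_{\min}\|\mathbf X-\hat{\mathbf X}\|_F$ and $\|\mathbf S_{T^c}\|_1\le Z_{\max}\|\mathbf X-(\mathbf X)_k\|_1$. This proves (5).

Next, we have $\log(4/\delta)\le13\log(2k)$, $\log(2N)\le2\log N$ and $\log(2k)\ge\log2$. Hence (1) with $C=10^7$ implies (3), even with $\gamma/2$ in place of $\gamma$. Part (a) is the case $\Delta=0$.

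For (b), recall that an $L$-Lipschitz function of a standard real Gaussian vector exceeds its mean by more than $s$ with probability at most $e^{-s^2/(2L^2)}$ [19, Theorem 5.6]. The function $\|\mathbf v\|_2$ has $L=\sigma/\sqrt2$ and mean at most $\sqrt M\sigma$. Thus $\Delta\le\sigma\sqrt{\log(2/\gamma)}$ except with probability $\gamma/2$, and (b) follows from (5). ∎

### C. Proof of Theorem 3

Repeat Step 1 with $\theta=\pm\epsilon$ in (8), using $e^\theta-1\le\theta+\theta^2$. With probability at least $1-\gamma$, for every $r$ and every $r$-simple $E$,

$$
|\mu_\Omega(E)-\mu(E)|\le\epsilon\mu(E)+\frac{4r\log(2N)+\log(2/\gamma)}{\epsilon M}. \tag{11}
$$

Normalize $f$ as in Step 2. Let $g_\lambda$ be the random average from that step with accuracy $\epsilon\lambda$ in place of $\lambda$, and define

$$
\psi(t)=\int_{\sqrt\delta}^1\Pr\big(|g_\lambda(t)|>\lambda\big)\,2\lambda\,d\lambda .
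$$

Averaging (11) over $E=\{|g_\lambda|>\lambda\}$ and integrating gives

$$
|\mu_\Omega(\psi)-\mu(\psi)|\le\epsilon\mu(\psi)+\delta .
$$

The probability in the integral lies between $1\{|f(t)|>(1+\epsilon)\lambda\}-\delta$ and $1\{|f(t)|>(1-\epsilon)\lambda\}+\delta$. Therefore

$$
(1+\epsilon)^{-2}|f|^2-2\delta\le\psi\le(1-\epsilon)^{-2}|f|^2+\delta .
$$

Eliminating $\psi$ from the last two displays, we get

$$
\frac{(1-\epsilon)^3}{(1+\epsilon)^2}\mu(|f|^2)-4\delta\le\mu_\Omega(|f|^2)\le\frac{(1+\epsilon)^3}{(1-\epsilon)^2}\mu(|f|^2)+11\delta .
$$

The theorem follows from (7) and $1\le2\|\mathbf W\|_1^2$. ∎

### D. Proof of Theorem 4

We find an event on which the noise imitates a strong signal supported on a rarely sampled subgroup.

Fix a power of two $K\ge10C$, and set $B=2C_2\sqrt K$. Let $N\to\infty$ through powers of two, with $M=\lfloor\sqrt N\rfloor$ and $\gamma=e^{-M/C}$. Then (1) holds for large $N$. The subgroup $H=\{t:K\text{ divides }t_1\}$ has $\mu(H)=1/K$, and its indicator is an average of $K$ distinct characters. Thus $f_0(t)=B\,1\{t\in H\}$ equals $f_{\mathbf W_0}$ for a matrix with $\|\mathbf W_0\|_1=B$ and $\|\mathbf W_0\|_F=2C_2$.

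Consider two laws for $M$ independent pairs $(t^{(m)},v[m])$ of sample points and noise values.

- Under $P$, the point has law $\mu$, and $v[m]$ is an independent $\mathcal N_{\mathrm c}(0,1)$ variable.
- Under $Q$, the point has law $\nu=B^{-2}\mu+(1-B^{-2})\mu(\cdot\mid H^c)$, and $z[m]=v[m]-f_0(t^{(m)})$ is an independent $\mathcal N_{\mathrm c}(0,1)$ variable.

Since $\nu\le\frac K{K-1}\mu$ and $\nu(|f_0|^2)=1/K$, their relative entropy satisfies

$$
\mathrm{KL}(Q\|P)\le M\Big(\log\frac K{K-1}+\frac1K\Big)\le\frac{3M}K .
$$

Let $\mathcal E$ be the event that the points are distinct, that $M-M^{2/3}\le\|\mathbf z\|_2^2\le M$, and that every character $\chi$ satisfies

$$
|\mu_\Omega(\chi)-\nu(\chi)|\le M^{-1/3},\qquad|\langle\mathbf z,\mathcal P_\Omega(\chi)\rangle|\le M^{2/3}.
$$

Under $Q$, a repeated point has probability at most $M^2/N^2$. By the Hoeffding and Gaussian tail bounds, some character condition fails with probability at most $5N^2e^{-M^{1/3}/4}$. The central limit theorem for $\|\mathbf z\|_2^2$ then gives $Q(\mathcal E)\to1/2$.

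On $\mathcal E$, the matrix $N\mathbf W_0$ is feasible in (2), so $\mathbf D=\hat{\mathbf S}/N-\mathbf W_0$ has $\|\mathbf D\|_1\le2B$. Expanding the constraint $\|\mathbf z-\mathcal P_\Omega(f_{\mathbf D})\|_2^2\le M$ gives

$$
\mu_\Omega(|f_{\mathbf D}|^2)\le(1+4B)M^{-1/3}.
$$

The character coefficients of $|f_{\mathbf D}|^2$ have $\ell_1$ norm at most $4B^2$. Hence

$$
B^{-2}\|\mathbf D\|_F^2\le\nu(|f_{\mathbf D}|^2)\le(1+2B)^2M^{-1/3}\to0 .
$$

For large $N$, we therefore have $\|\hat{\mathbf X}\|_F=\|\hat{\mathbf S}\|_F>C_2N$ on $\mathcal E$, which violates (6).

Finally, the data processing inequality gives $Q(\mathcal E)\log(1/P(\mathcal E))\le\mathrm{KL}(Q\|P)+\log2$. For large $N$ we have $Q(\mathcal E)\ge1/3$, and so

$$
P(\mathcal E)\ge\tfrac18e^{-9M/K}>e^{-M/C}=\gamma .
$$

The model of Section II is $P$ conditioned on the points being distinct. As $\mathcal E$ includes that condition, conditioning can only increase its probability. ∎
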